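# Closed Forms in Dual Mixup Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dual coordinate ascent is an attractive way to train kernel classifiers because it has no step size to tune. With mixup labels, it involves two implicitly defined quantities: the convex conjugate of the mixup loss and the exact coordinate update. Existing work evaluates them for special losses and works around them otherwise. In this paper, we determine when they have closed forms, even if arbitrary smooth functions of few variables may be used as building blocks. Both quantities are governed by a scalar equation that is linear in $\ell$ parameters. For every analytic equation of this kind with $\ell\ge2$, we find how many variables the building blocks must have. The number is $0$ if the associated curve is algebraic, $\ell-1$ if it is a transcendental orbit of a one-parameter projective group, and $\ell$ otherwise. For a loss $\phi_0$ that is analytic and curved near the origin, it follows that the mixup conjugate there reduces to functions of one variable exactly when $\phi_0'(z)$ and $\phi_0'(-z)$ satisfy a polynomial relation. The exact update does so exactly when $\phi_0'$ is algebraic.

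## I. Introduction

Classifiers in a reproducing kernel Hilbert space (RKHS) are often trained through the dual problem. Stochastic dual coordinate ascent (SDCA) [1] converges linearly for smooth losses, and each of its iterations solves a problem in one variable.

Mixup augmentation [2] makes this small problem harder. The loss of a mixed example is a weighted sum of two losses, so its conjugate is an infimal convolution. Mochida et al. [3] evaluated it for the hinge loss. Obi et al. [4] viewed that case as exceptional and designed two linearly convergent algorithms that avoid the infimal convolution. This leaves a basic question: for which losses does a formula exist?

In this paper, we answer the question for both the conjugate and the exact SDCA update. The answer does not depend on a list of accepted special functions. We allow all algebraic and holonomic functions, and ask how many arguments the remaining building blocks must have. The main result, Theorem 1, determines this number for every analytic scalar equation that is linear in its parameters. It says that a transcendental equation can be reduced to fewer variables only through a continuous projective symmetry.

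The remaining sections proceed as follows. Section II reviews earlier work. Section III derives the two scalar problems, and Section IV defines closed forms. Section V gives the classification, which Section VI applies to mixup. Section VII treats individual losses, and Section VIII concludes. The proofs are in the appendices.

## II. Related Work

Several positive results are known. Besides the hinge loss [3], losses whose odd part is linear are easy to mix, because the label enters only through a linear term [5]. Briceño-Arias et al. [6] expressed the proximal map of the logistic loss through a generalized Lambert function of two variables. On the negative side, Adly et al. [7] excluded a certain type of formula for the proximal map of a sum that would be valid for all summands at once. That result does not concern an individual loss.

Unsolvability in elementary functions has been studied since Liouville's work on Kepler's equation; see [8]–[10]. These results fix a class of functions, and they leave open whether one more special function would solve the equation.

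Allowing arbitrary functions of fewer variables leads to the setting of Hilbert's thirteenth problem. Continuous building blocks of one variable always suffice [11], so some regularity must be required. Ostrowski [12] gave an analytic function that is not a superposition of analytic functions of one variable, by showing that it satisfies no algebraic differential equation. That method cannot treat our roots, which do satisfy such equations. Stepanova [13] constructed differentially algebraic examples. The closest result known to us is due to Beloshapka [14], who classified the solutions of the Hopf equation of the form $h_3(h_1(a)+h_2(b))$. For two parameters, the function $g_1(\zeta)$ in Theorem 1 solves the Hopf equation. Theorem 1 covers formulas of any depth and equations with any number of parameters.

Our proof borrows three ideas. Induction along a tower of differential fields is classical; compare Nishioka's treatment of the first Painlevé equation [15]. The use of movable branch points to restrict first integrals goes back to Fuchs and Painlevé. The global step uses the positivity theorem for foliations developed by Miyaoka, Bogomolov and McQuillan, and Brunella [16], [17].

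## III. Dual problem and its scalar subproblems

We use the formulation of [4]. For a convex differentiable loss $\phi_0$ and a label $y\in[-1,1]$, the mixup loss is

$$\phi_{\rm mup}(z;y):=\frac{1+y}{2}\phi_0(z)+\frac{1-y}{2}\phi_0(-z).$$

Given $n$ examples, a kernel $\kappa$ and a constant $\lambda>0$, SDCA maximizes

$$D_0(\boldsymbol\alpha):=-\frac\lambda2\|f_{\boldsymbol\alpha}\|^2-\frac1n\sum_{i=1}^n\phi^*_{\rm mup}(-\alpha_i;y_i),\qquad f_{\boldsymbol\alpha}:=\frac1{\lambda n}\sum_{i=1}^n\alpha_i\kappa(\boldsymbol x_i,\cdot).$$

Let $g_{\rm e}$ and $g_{\rm o}$ be the even and odd parts of $-\phi_0'$. Then $-\phi_{\rm mup}'(z;y)=y\,g_{\rm e}(z)+g_{\rm o}(z)$.

The first subproblem is the **conjugate**. We have $\phi^*_{\rm mup}(-\alpha;y)=-\alpha\zeta-\phi_{\rm mup}(\zeta;y)$, where

$$y\,g_{\rm e}(\zeta)+g_{\rm o}(\zeta)=\alpha. \tag{1}$$

The second is the **exact update**, the increment $\Delta\alpha$ that maximizes $D_0$ along coordinate $i$. It is a function of

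$$\alpha:=\alpha_i,\qquad y:=y_i,\qquad z_i:=f_{\boldsymbol\alpha}(\boldsymbol x_i),\qquad \rho:=\kappa(\boldsymbol x_i,\boldsymbol x_i)/(\lambda n).$$

The new score is $\zeta=z_i+\rho\Delta\alpha$, and optimality means $\alpha+\Delta\alpha=-\phi'_{\rm mup}(\zeta;y)$. Hence

$$y\,g_{\rm e}(\zeta)-\frac{\zeta}{\rho}+g_{\rm o}(\zeta)=\alpha-\frac{z_i}{\rho}. \tag{2}$$

Suppose that $\phi_0$ is real analytic on an open interval $I=-I$, and that $\phi_0''(z)+\phi_0''(-z)>0$ on $I$. We consider the inputs for which $|y|<1$, $\rho>0$ and $\zeta\in I$. The roots of (1) and (2) are then simple and depend analytically on the inputs.

## IV. Closed forms and their arity

Let $\mathcal U$ be the fraction field of the complex formal power series in the inputs at some point. An **$m$-ary formula** is a finite tower $K_0\subset\dots\subset K_T$ of subfields of $\mathcal U$. Here $K_0$ is the field of rational functions of the inputs, and each $K_{i+1}$ arises from $K_i$ by one of two steps.

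- **(H)** Adjoin an element together with its partial derivatives of all orders, provided that these span a finite-dimensional space over $K_i$.
- **(S)** Choose power series $t_1,\dots,t_m\in K_i$ and any power series $h$ in $m$ variables, centered at their constant terms. Adjoin $(\partial^\beta h)(t_1,\dots,t_m)$ for all multi-indices $\beta$.

Each $K_i$ is closed under differentiation. The **arity** of an analytic function, or of a tuple of functions, is the least $m$ such that its Taylor expansion at some point lies in an $m$-ary formula.

Step (H) covers roots of polynomials of any degree, exponentials, logarithms, indefinite integrals and holonomic functions of any number of variables. Step (S) covers every $C^\infty$ function of $m$ variables through its Taylor series. Thus arity one already permits the Lambert function and the smooth pieces of $\phi_0$, $\phi_0^*$ and their inverses. Since the definition is local, splitting the domain into finitely many regions does not help. Infinite iterations and definite integrals with parameters are not admitted as operations.

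## V. Classification of scalar equations

Equations (1) and (2) have the form

$$a_1g_1(\zeta)+\dots+a_{\ell-1}g_{\ell-1}(\zeta)+g_\ell(\zeta)=b. \tag{3}$$

Let $\ell\ge2$, and let $1,g_1,\dots,g_\ell$ be linearly independent analytic functions on an interval. Denote their complex span by $\mathcal W$. The curve $g=(g_1,\dots,g_\ell)$ is **algebraic** if $\mathbb C(g)$ has transcendence degree one, and **transcendental** otherwise.

We call $g$ a **W-curve** if $\mathcal W$ is invariant under an operator

$$\Theta=p(z)\frac{d}{dz}+q(z),\qquad p\not\equiv0,$$

with meromorphic coefficients. A local change of variable $z\mapsto\tau$ and multiplication by a common factor turn $\Theta$ into $d/d\tau$. They turn $\mathcal W$ into the solution space of a linear differential equation with constant coefficients. W-curves are therefore the orbits of one-parameter projective groups, as studied by Klein and Lie [18].

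> **Theorem 1.** Let $\zeta(a,b)$ be a simple root of (3). The arity of $g(\zeta)$ is
>
> - $0$ if $g$ is algebraic;
> - $\ell-1$ if $g$ is a transcendental W-curve;
> - $\ell$ in every other case.
>
> In the last two cases, $\zeta$ has the same arity. The result also holds in the presence of further inputs on which (3) does not depend.

For $\ell=2$, the middle case has the normal forms $\langle1,\tau,e^\tau\rangle$ and $\langle1,\tau,\tau^c\rangle$ with $c\notin\mathbb Q$. Up to changes of coordinates, Lambert's equation and the trinomial equation are thus the only transcendental two-parameter equations of the form (3) that functions of one variable can solve.

Three lemmas give the lower bounds. For the rest of this section, let $g$ be transcendental. Let $E$ be the field generated over $\mathbb C$ by the $g_j$ and all their derivatives with respect to $g_1$. Substituting $\zeta$ embeds $E$ into $\mathcal U$. Put

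$$k:=\mathbb C(a,b),\qquad F:=E(a)\supset k,\qquad a=(a_1,\dots,a_{\ell-1}).$$

The $a_j$ are algebraically independent over $E$, because $(\zeta,a)$ are local coordinates. By Bertini's theorem, $k$ is algebraically closed in $F$ (Appendix A).

Let $\delta$ be any nonzero $E$-multiple of $d/dg_1$, extended to $F$ by $\delta a_j=0$. Its field of constants in $E$ is $\mathbb C$. Let $\nabla_j$ be the derivative in $a_j$ with $E$ held fixed. Implicit differentiation of (3) gives the partial derivatives in the inputs:

$$\partial_b=\frac{\delta}{\delta b},\qquad \partial_j=\nabla_j-g_j\partial_b. \tag{4}$$

A **direction** $(M,V)$ consists of an algebraically closed field $M\supset k$ and a $\mathbb C$-derivation $V$ of $M$ that is nonzero on $k$. Write $\mu_0:=Vb$ and $\mu_j:=Va_j$. Extend $V$ to $L:=\operatorname{Frac}(F\otimes_kM)$ by letting it act on $F$ as $\mu_0\partial_b+\sum_j\mu_j\partial_j$. Then

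$$V|_E=u\,\delta,\qquad u:=\frac{\mu_0-\sum_{j<\ell}\mu_jg_j}{\delta b}. \tag{5}$$

A **first integral** is an element $w\in L\setminus M$ with $Vw=0$. The first lemma says that a formula can make progress only by producing one.

> **Lemma 1.** Let $K\subset K'$ be a step of a formula. Suppose that $F$ is linearly disjoint over $k$ from $K$ but not from $K'$. Let $V$ be a vector field in the inputs, with coefficients in $K$, that is nonzero on $k$. For a step (S), assume also that $Vt_1=\dots=Vt_m=0$. Then $V|_K$ extends to a direction that has a first integral.

The second lemma concerns the places where roots of (3) merge. Let $\bar k$ be the algebraic closure of $k$ in $M$. Consider a valuation of $F$ that is trivial on $k$. A **lift** is obtained by extending it to $F\bar k$, and then to $L$ by

$$\operatorname{ord}\sum_i f_im_i:=\min_i\operatorname{ord}f_i,$$

where $f_i\in F\bar k$ and the $m_i\in M$ are linearly independent over $\bar k$.

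> **Lemma 2.** Suppose that $(M,V)$ has a first integral. Let $\mathcal O$ be a discrete valuation ring of $F$ that contains $k$ and all $g_j$, and is stable under $\delta$ and all $\nabla_j$. Let $\pi$ be a uniformizer. If $\delta\pi$ is a unit and $\delta b\in\pi\mathcal O$, then $\operatorname{ord}u\ge0$ for every lift.

The third lemma turns this absence of poles into a symmetry.

> **Lemma 3.** If $(M,V)$ has a first integral, then $g$ is a W-curve. Moreover, $V|_k$ is an $M$-multiple of a derivation $V_\star$ of $k$ that depends only on $g$.

## VI. Mixup conjugate and exact update

The curves that arise from mixup are symmetric under $z\mapsto-z$. In the plane, this rules out the middle case of Theorem 1.

> **Lemma 4.** Let $\ell=2$. Suppose that each of $g_1,g_2$ is even or odd on $I$, and that at least one is odd. If $g$ is a W-curve, then it is algebraic.

> **Theorem 2.** The function $(\alpha,y)\mapsto\phi^*_{\rm mup}(-\alpha;y)$ has arity at most one if and only if $\phi_0'(z)$ and $\phi_0'(-z)$ are algebraically dependent over $\mathbb C$ on $I$. In that case, $\phi_0'(\pm\zeta)$ are algebraic functions of $(\alpha,y)$, and
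> $$\phi^*_{\rm mup}(-\alpha;y)=\frac{1+y}2\,\phi_0^*\big(\phi_0'(\zeta)\big)+\frac{1-y}2\,\phi_0^*\big(\phi_0'(-\zeta)\big). \tag{6}$$

So if any functions of one variable evaluate the infimal convolution, then polynomial root finding and two calls of $\phi_0^*$ already do.

> **Theorem 3.** Regard the exact update $\Delta\alpha$ as a function of $(\alpha,y,z_i,\rho)$. If $\phi_0'$ is algebraic on $I$, its arity is $0$. Otherwise, its arity is $2$ in each of the following cases, and $3$ in all others:
>
> 1. $g_{\rm e}$ is constant;
> 2. $g_{\rm o}$ is linear;
> 3. neither holds, and $(g_{\rm e}(z),z,g_{\rm o}(z))$ is a W-curve.

## VII. Examples

Table I lists the arities for several losses. The entries are verified in Appendix H.

**Table I. Arity of the two subproblems.**

| Loss $\phi_0(z)$ | Conjugate | Exact update |
|---|:-:|:-:|
| Smoothed or quadratic hinge | 0 | 0 |
| Binary cross entropy (BCE) | 0 | 2 |
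| Exponential, $e^{-z}$ | 0 | 2 |
| $\max(0,1-z)^{1+c}$, $c>0$ rational | 0 | 0 |
| $\max(0,1-z)^{1+c}$, $c>0$ irrational | 2 | 3 |
| Probit, $-\log\Phi(z)$ | 2 | 3 |

The first two rows contain the three losses used in [4], and their conjugates need no numerical search. For the two hinge losses, (1) is piecewise linear. For BCE, the odd part of the loss is linear [5], which gives

$$\phi^*_{\rm mup}(-\alpha;y)=\phi_0^*\Big(-\alpha-\frac{1-y}{2}\Big). \tag{7}$$

The last two rows show that the obstacle described in [4] does occur. For an irrational power, the exact update with a binary label has arity one, since $\langle1,z,(1-z)^c\rangle$ gives a transcendental W-curve. Mixup adds one parameter and raises the arity to three.

Theorem 3 treats $\rho$ as an input. If $\rho$ is fixed, as for the RBF kernel with a single value of $\lambda$, the BCE update needs only one function of one variable. The theorem shows that no finite formula in such functions serves an interval of values of $\rho$.

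Theorem 1 and Lemma 4 also apply outside mixup. The curve $(z,\tanh(z/2))$ shows that the logistic proximal map has arity two as a function of its argument and step size. A function of two variables, as used in [6], is therefore necessary. The curve $(\sin z,z)$ gives arity two for the solution of Kepler's equation, as a function of eccentricity and mean anomaly.

## VIII. Conclusions

This paper classified the analytic scalar equations that are linear in their parameters by the number of variables needed to solve them. For losses that are analytic and curved near the origin, the classification decides when the mixup conjugate and the exact SDCA update reduce to functions of fewer variables.

The results concern exact formulas, and do not limit the speed of iterative root finding. Quantitative bounds for approximate formulas remain to be found. Multiclass losses, whose optimality conditions are systems of equations, are another natural next step.

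## Appendix A. Tools

All fields have characteristic zero. Two extensions of a field are called *free* if they are algebraically independent over it. We use the following known facts.

**(T1)** Let $A\subset B$ be fields, with a derivation of $B$ that preserves $A$. Then $A$ and the constants of $B$ are linearly disjoint over the constants of $A$ [19].

**(T2)** If $k$ is algebraically closed in $F$, then $F$ is linearly disjoint over $k$ from every extension from which it is free.

**(T3)** Let $X\to\mathbb P^\ell$ be a morphism from an irreducible variety, with image of dimension at least two. The preimage of the generic hyperplane is geometrically integral, and it is geometrically normal if $X$ is normal [20]. If the image spans $\mathbb P^\ell$, its generic hyperplane section spans the hyperplane.

Apply (T3) to finitely generated extensions of $\mathbb C(g)$, with $g$ transcendental. It shows that $k$ is algebraically closed in $E'(a)$ for every field $E'\supset\mathbb C(g)$, where the $a_j$ are indeterminates. It also shows that $1,g_1,\dots,g_{\ell-1}$ are linearly independent over $k$, hence over $M$ in $L$. In particular, $u\ne0$ in (5).

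**(T4)** Let $\delta$ be a nonzero rational vector field on a smooth complex projective variety. Write $\operatorname{div}\delta$ for its divisor of zeros minus poles. Then $-\operatorname{div}\delta$ is pseudoeffective unless the general leaf lies on a rational curve [16], [17]. In dimension at least two, the latter alternative gives a nonconstant rational function killed by $\delta$.

**(T5)** Let $X$ be a normal complex projective variety of dimension at least three. Restriction of Weil divisor classes to a general member of an ample base-point-free linear system is injective [21, Theorem 1].

**(T6)** On a smooth projective surface, a pseudoeffective divisor is the sum of a nef and an effective $\mathbb Q$-divisor. If $H$ is nef and big, then a nef divisor orthogonal to $H$ is numerically trivial, and $H^1(\mathcal O(-H))=0$. These follow from Zariski decomposition, the Hodge index theorem and Kawamata–Viehweg vanishing [22].

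## Appendix B. Proof for Lemma 1

By (T2), $F$ and $K'$ are not free over $k$. Hence some finite vector $f$ of adjoined elements satisfies

$$\operatorname{trdeg}\big(FK(f)/FK\big)<\operatorname{trdeg}\big(K(f)/K\big).$$

We can arrange that $Vf=Af$ for a matrix $A$ over $K$. For (H), take a basis of the span of the derivatives. For (S), take $A=0$.

Adjoin to $\mathcal U$ a square matrix $P$ of indeterminates, and set $VP:=AP$. Let $M$ be the algebraic closure of $K(P)$ inside an algebraic closure of $\mathcal U(P)$. Since $M$ is free from $\mathcal U$ over $K$, we have $FM=L$ and

$$\operatorname{trdeg}\big(L(f)/L\big)<\operatorname{trdeg}\big(M(f)/M\big).$$

The vector $c:=P^{-1}f$ consists of constants of $V$ and generates the same extensions as $f$. Let $C_L$ and $C_M$ be the constants of $L$ and $M$. By (T1), the inequality becomes

$$\operatorname{trdeg}\big(C_L(c)/C_L\big)<\operatorname{trdeg}\big(C_M(c)/C_M\big).$$

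Therefore $C_L\ne C_M$. ∎

## Appendix C. Proof for Lemma 2

*Step 1: an automorphism that permutes the merging roots.* The derivation $\delta/\delta\pi$ preserves $\mathcal O$ and sends $\pi$ to $1$. Taylor expansion with respect to it identifies the completion of $\mathcal O$ with $\Lambda[[\pi]]$, where $\Lambda$ is the kernel of $\delta$ in the completion. Put $R:=\bar\Lambda[[\pi]]$. The derivations $\delta$ and $\nabla_j$ extend continuously to $R$. By (4), $\partial_b$ and the $\partial_j$ extend to commuting continuous derivations of $\operatorname{Frac}R$.

We have $a_j\in\Lambda$ and $0\ne\delta b\in\pi R$. Hence

$$b=b_0+c\,\varpi^e$$

for a uniformizer $\varpi$, elements $b_0,c\in\Lambda$ with $c\neq0$, and an integer $e\ge2$. Let $\iota$ be the continuous $\bar\Lambda$-automorphism that multiplies $\varpi$ by a primitive $e$th root of unity. It fixes $k$ and acts trivially on the residue field.

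Each of $\partial_b,\partial_j$ preserves $\ker\partial_b=\bar\Lambda$ and sends $b$ to $0$ or $1$. A continuous derivation is determined by its values on $\bar\Lambda$ and $b$. Thus $\iota$ commutes with $\partial_b$ and all $\partial_j$.

*Step 2: $F$ and $\iota F$ are free over $k$.* Suppose that $\iota$ fixes $g_1,\dots,g_{\ell-1}$. By (3), it also fixes $g_\ell$. It then commutes with $d/dg_1=\partial_b/\partial_bg_1$, so it fixes $E$ and $F$. This contradicts $\iota\pi\ne\pi$. Hence $\iota g_j\ne g_j$ for some $j<\ell$.

For this $j$ and any $f\in E$, equation (4) gives

$$\nabla_j(\iota f)=\iota(\partial_jf)+g_j\,\iota(\partial_bf)=\frac{g_j-\iota g_j}{\iota(\delta b)}\,\iota(\delta f).$$

A nonzero multiple of $\nabla_j$ therefore preserves $\iota E$, has constant field $\mathbb C$ there, and kills $E(a_i:i\ne j)$. By (T1), these two fields are linearly disjoint over $\mathbb C$.

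Let $\mathbb C(g)\subset E_1\subset E$ be finitely generated, of transcendence degree $r$. The compositum of $E_1(a)$ and $\iota E_1(a)$ has transcendence degree at least $2r+\ell-2$ over $\mathbb C$, hence at least $2(r-1)$ over $k$. Each of the two fields has transcendence degree $r-1$ over $k$, so they are free. As $E_1$ was arbitrary, $F$ and $\iota F$ are free.

*Step 3: extension to $M$.* By Hensel's lemma, $R$ contains an algebraic closure $\bar k$ of $k$. It embeds into the residue field, so $\iota$ fixes it. Identify it with $\bar k\subset M$, and set

$$\Omega:=\operatorname{Frac}(R\otimes_{\bar k}M)\supset L.$$

The $\pi$-adic order is a valuation of $\Omega$, because $(R/\pi)\otimes_{\bar k}M$ is a domain. All extensions of the original valuation to $F\bar k$ are Galois conjugate. We may therefore choose the identification so that this order induces any prescribed lift.

Let $\iota$ act trivially on $M$, and let $V$ act on $R$ as $\mu_0\partial_b+\sum_j\mu_j\partial_j$. Both extend to $\Omega$, where they commute. By Step 2 and (T2), $F\bar k$ and $\iota(F\bar k)$ are linearly disjoint over $\bar k$. Hence $L\cap\iota L=M$.

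Let $w$ be a first integral. After inverting it if necessary, $\operatorname{ord}w\ge0$. Then $v:=w-\iota w$ satisfies

$$v\ne0,\qquad Vv=0,\qquad N:=\operatorname{ord}v\ge1.$$

*Step 4: comparison of orders.* Choose a coefficient field of $R$ that contains $k$. Extend $\partial_b|_k$ to it, and apply the extension coefficientwise to obtain a derivation $\partial^\circ$ of $R$. The derivation

$$\tilde\delta:=\delta-(\delta b)\,\partial^\circ$$

kills $k$, so it extends $M$-linearly to $\Omega$. It preserves the valuation ring, and $\tilde\delta\pi$ is a unit. Hence $\operatorname{ord}\tilde\delta v=N-1$.

On $R$ we have

$$V-u\tilde\delta=\sum_j\mu_j\nabla_j+\Big(\mu_0-\sum_j\mu_jg_j\Big)\partial^\circ,$$

and on $M$ this derivation equals $V$. It therefore preserves the valuation ring, so $\operatorname{ord}\big((V-u\tilde\delta)v\big)\ge N-1$. Since $Vv=0$, this reads $\operatorname{ord}u+N-1\ge N-1$. ∎

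## Appendix D. Proof for Lemma 3

*Step 1: $E$ is finite over $E_0:=\mathbb C(g)$.* Take $\delta=d/dg_1$, and suppose that some $\delta g_j$ is transcendental over $E_0$. With $a_\ell:=1$, put

$$\pi:=\delta b=a_1+\sum_{j=2}^{\ell}a_j\,\delta g_j,\qquad \mathcal O:=E[a]_{(\pi)}. \tag{8}$$

The polynomial $\delta\pi$ is nonzero because $1,g_1,g_\ell$ are linearly independent. It does not involve $a_1$, so it is a unit of $\mathcal O$.

Up to scalars, the factors of a polynomial over $E_0$ have coefficients algebraic over $E_0$. Thus $\pi$ divides no nonzero element of $E_0[a]$, and $\mathcal O\supset E_0(a)\supset k$. Every lift is then trivial on $E_0(a)M$. The numerator in (5) is a nonzero element of this field, so $\operatorname{ord}u=-1$. This contradicts Lemma 2.

Hence $E_0(\delta g)$ is finite over $E_0$. It is stable under $\delta$, and so equals $E$.

Let $X$ be the normalization in $E$ of the Zariski closure of the curve in $\mathbb P^\ell$. It has dimension $r\ge2$ and is finite over its image. The pullback $H$ of the hyperplane class is therefore ample. Let $Y$ be the generic hyperplane section, with scalars extended from $k$ to $M$. By (T3), $Y$ is a normal projective variety with function field $L$.

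*Step 2: the divisor*

$$B:=\operatorname{div}_Yu+(\operatorname{div}\delta)|_Y$$

*is effective.* This divisor is unchanged when $\delta$ is multiplied by an element of $E^\times$. It is also unchanged by projective changes of coordinates, which preserve $k$, $E$, $F$ and $V|_E$.

The variety of pairs consisting of a point of $X$ and a hyperplane through its image is a $\mathbb P^{\ell-1}$-bundle over $X$. Its generic fiber over the space of hyperplanes is the generic section. Consequently, the valuation of a prime divisor of $Y$ either is trivial on $E$ or lies over a prime divisor $\Gamma$ of $X$.

In the first case, take $\delta=d/dg_1$. By (5), a pole of $u$ can occur only at a lift of the ring (8), which then contains $k$. As in Step 1, $\delta\pi$ is a unit. Lemma 2 excludes the pole.

In the second case, choose projective coordinates in which all $g_j$ are regular along $\Gamma$. Scale $\delta$ to be regular and nonvanishing at the generic point of $\Gamma$, and let $\pi$ be a local equation of $\Gamma$. The valuation is a lift of $\mathcal O_{X,\Gamma}[a]_{(\pi)}$, and we must show that $\operatorname{ord}u\ge0$.

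This is clear if $\delta b$ is a unit. Otherwise, all $\delta g_j$ vanish on $\Gamma$. If $\delta\pi$ also vanished there, $\delta$ would induce a derivation of $\mathbb C(\Gamma)$ killing every $g_j|_\Gamma$. By finiteness, $\mathbb C(\Gamma)$ is algebraic over the field that these functions generate. The induced derivation would be zero, contrary to the scaling of $\delta$. Thus $\delta\pi$ is a unit, and Lemma 2 applies.

*Step 3: $B=0$, and the class of $\operatorname{div}\delta$ is torsion.* Let $\tilde X\to X$ be a resolution, and put $Q:=-\operatorname{div}_{\tilde X}\delta$. The constants of $\delta$ in $E$ are $\mathbb C$, so $Q$ is pseudoeffective by (T4). Hence

$$0\le B\cdot H^{r-2}=-Q\cdot H^{r-1}\le0.$$

It follows that $B=0$, so $(\operatorname{div}\delta)|_Y$ is principal. This relation is defined over a finitely generated $\mathbb C[a,b]$-subalgebra of $M$. By specialization, $\operatorname{div}\delta$ restricts to a principal divisor on a general complex hyperplane section.

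If $r\ge3$, then $\operatorname{div}\delta$ is principal by (T5).

If $r=2$, use (T6) to write $Q=Q_1+Q_2$ with $Q_1$ nef and $Q_2$ effective. Since $Q\cdot H=0$, the divisor $Q_1$ is numerically trivial, and $Q_2$ is contracted in $X$. A positive multiple of $Q_1$ lies in $\operatorname{Pic}^0(\tilde X)$. Its restriction to a general hyperplane section $C$ is trivial, because $C$ avoids the contracted curves. The map $\operatorname{Pic}^0(\tilde X)\to\operatorname{Pic}^0(C)$ has injective differential, since $H^1(\mathcal O(-H))=0$. Its kernel is therefore finite, and $Q_1$ is torsion. Pushing forward to $X$ proves the claim.

*Step 4: normalization to $u=1$.* Choose $\nu\ge1$ and $f\in E^\times$ with $\nu\operatorname{div}\delta=-\operatorname{div}f$. Since $B=0$, the function $u^\nu/f$ has no zeros or poles on $Y$, so it lies in $M^\times$. Rescale $V$ by an element of $M^\times$ so that $u^\nu=f$.

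The field $E':=E(u)$ is finite over $E$. By (T2) and (T3), $E'(a)$ is linearly disjoint from $M$ over $k$. Therefore

$$[E':E]=[E'(a)M:FM]=1.$$

So $u\in E$, and we replace $\delta$ by $u\delta$. Now $\operatorname{div}\delta=0$, and (5) becomes

$$\delta b=\mu_0-\sum_{j<\ell}\mu_jg_j. \tag{9}$$

The condition $\operatorname{div}\delta=0$ determines $\delta$ up to a complex factor. The elements $1,g_1,\dots,g_{\ell-1}$ are linearly independent over $k$, and $F$ is linearly disjoint from $M$. Hence the $\mu_j$ lie in $k$ and are determined by $\delta$. This gives $V_\star$.

*Step 5: the operator $\Theta$.* View $\mathcal W$ as a space of sections of $H$. For a section $s$, the restriction of $\delta s$ to $\{s=0\}$ is independent of the local trivialization. Specialize (9) to general complex values of $(a,b)$. It shows that for general $s\in\mathcal W$ there is $\dot s\in\mathcal W$ such that $\delta s=\dot s$ on the reduced divisor $\{s=0\}$.

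Fix one such pair $s_1,\dot s_1$, and define

$$\Theta s:=s_1\,\delta\Big(\frac{s}{s_1}\Big)+\frac{s}{s_1}\,\dot s_1.$$

In a local trivialization, this equals $\delta s-s\,(\delta s_1-\dot s_1)/s_1$. The last quotient is regular, as is $\delta$, by normality of $X$. Thus $\Theta$ maps global sections of $H$ to global sections.

For general $s\in\mathcal W$, the section $\Theta s-\dot s$ vanishes on $\{s=0\}$. It is therefore a constant multiple of $s$, and $\Theta s\in\mathcal W$. By linearity, $\Theta\mathcal W\subset\mathcal W$. On the original curve, $\Theta$ is a first-order operator with nonzero leading coefficient. Hence $g$ is a W-curve. ∎

## Appendix E. Proof for Theorem 1

*Lower bounds.* Let $g$ be transcendental, and let $g(\zeta)$ lie in an $m$-ary formula. The field $K_0$ is linearly disjoint from $F$ over $k$, also when there are further inputs. The field $K_T$ is not, because it contains $g_1\in F\setminus k$. Consider the first step at which linear disjointness fails.

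Take all vector fields over the preceding field, subject for a step (S) to the $m$ linear conditions $Vt_i=0$. Their restrictions to $k$ form a space of dimension at least $\ell-m$. If $m\le\ell-1$, one restriction is nonzero, and Lemmas 1 and 3 show that $g$ is a W-curve. If $m\le\ell-2$, one restriction is not proportional to $V_\star$, which contradicts Lemma 3.

*Upper bounds.* Arity at most $\ell$ is immediate. If $g$ is algebraic, then $g(\zeta)$ is algebraic over $k$ and has arity zero.

Let $g$ be a W-curve. Near a general point, $(1,g)^\top$ is proportional to $e^{\tau A}c$ for a nonscalar matrix $A$ and a vector $c$. With $\xi:=(-b,a_1,\dots,a_{\ell-1},1)$, equation (3) reads $\xi e^{\tau A}c=0$. Under the flow $\xi\mapsto\xi e^{tA}$ on projective space, its root $\tau$ decreases by $t$.

If $A$ has eigenvectors $v_1,v_2$ with eigenvalues $\lambda_1\ne\lambda_2$, put

$$t_0:=\frac{1}{\lambda_1-\lambda_2}\log\frac{\xi v_1}{\xi v_2}.$$

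Otherwise, choose nonzero vectors with $Av_1=\lambda_1v_1+v_2$ and $Av_2=\lambda_1v_2$, and put $t_0:=\xi v_1/\xi v_2$. In both cases, $t_0$ increases by $t$ under the flow.

The ratios of the entries of $\xi e^{-t_0A}$ are invariant under the flow and have arity zero. Together with $t_0$, they determine $\xi$. So at a general point, $\ell-1$ of them have independent differentials. The invariant $\tau+t_0$ is locally an analytic function of these. Thus $\tau$ and $g(\zeta)$ have arity at most $\ell-1$.

*The root itself.* For $j<\ell$ we have $g_j(\zeta)=-\partial_j\zeta/\partial_b\zeta$, and (3) then gives $g_\ell(\zeta)$. A formula for $\zeta$ therefore contains $g(\zeta)$. Conversely, near a general point, $\zeta$ is a function of the single variable $g_1(\zeta)$. The two arities agree whenever that of $g(\zeta)$ is positive. ∎

## Appendix F. Proof for Lemma 4

Let $\Theta=p\,d/dz+q$ preserve $\mathcal W$. The reflection $z\mapsto-z$ also preserves $\mathcal W$. Split $\Theta$ into a part that commutes with the reflection and a part that anticommutes with it. Both preserve $\mathcal W$, and one has a nonzero leading coefficient. We may assume that $\Theta$ is that part. Note that $q=\Theta1$ is analytic on $I$.

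Suppose that $\Theta$ anticommutes with the reflection. Its eigenvalues on $\mathcal W$ are then $0,\pm c$ for some $c$. The normal form of $\mathcal W$ is $\langle1,e^{c\tau},e^{-c\tau}\rangle$ or $\langle1,\tau,\tau^2\rangle$. Both give algebraic curves.

Suppose that $\Theta$ commutes with the reflection, so that $p$ is odd. Take a nonzero odd element of $\mathcal W$ with the least vanishing order at $0$. If $p$ had a pole at $0$, then $\Theta$ would send it to an odd element of smaller order. Hence $p(0)=0$.

Choose a basis of $\mathcal W$ with vanishing orders $n_0<n_1<n_2$ at $0$. In this basis $\Theta$ is triangular, with eigenvalues $p'(0)n_i+q(0)$. Up to a common factor, the normal form is spanned by the functions $e^{n_ip'(0)\tau}$ if $p'(0)\ne0$, and by $1,\tau,\tau^2$ otherwise. Again the curve is algebraic. ∎

## Appendix G. Proofs for Theorems 2 and 3

*Theorem 2.* The pairs $(g_{\rm e},g_{\rm o})$ and $(\phi_0'(z),\phi_0'(-z))$ differ by an invertible linear map. If they trace an algebraic curve, its transversal intersection with the line (1) is algebraic in $(\alpha,y)$. Formula (6) follows by applying $\phi_0^*(\phi_0'(t))=t\phi_0'(t)-\phi_0(t)$ at $t=\pm\zeta$. Near a general point, each term $\phi_0^*(\phi_0'(\pm\zeta))$ is constant or is an analytic function of one algebraic argument. So the arity is at most one.

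Otherwise, $1,g_{\rm e},g_{\rm o}$ are linearly independent and the curve is transcendental. By Lemma 4 and Theorem 1, $\zeta$ has arity two. Since $\zeta=-\partial_\alpha\big[\phi^*_{\rm mup}(-\alpha;y)\big]$, the conjugate also has arity two. ∎

*Theorem 3.* The functions $\Delta\alpha$ and $\zeta=z_i+\rho\Delta\alpha$ have the same arity. A birational change of inputs turns (2) into (3), with

$$g=(g_{\rm e},z,g_{\rm o}),\qquad (a_1,a_2,b)=(y,\,-1/\rho,\,\alpha-z_i/\rho),$$

and one unused input. If $\phi_0'$ is algebraic, then so is $\zeta$. Assume from now on that it is not.

A linear relation among $1,g_{\rm e},z,g_{\rm o}$ splits into even and odd parts. It therefore exists exactly when $g_{\rm e}$ is constant or $g_{\rm o}$ is linear. If there is no relation, Theorem 1 with $\ell=3$ gives the claim.

If $g_{\rm e}=c$, the equation is $a_2\zeta+g_{\rm o}(\zeta)=b-ca_1$. If $g_{\rm o}=cz$, then $c<0$, and the equation is

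$$\frac{a_1}{a_2+c}\,g_{\rm e}(\zeta)+\zeta=\frac{b}{a_2+c}.$$

After another birational change of inputs, each is an instance of (3) with $\ell=2$ and a transcendental curve. Lemma 4 and Theorem 1 give arity two. ∎

## Appendix H. Verification of Table I

For the smoothed and quadratic hinge losses, (1) and (2) are piecewise linear, and both quantities are piecewise rational. For rational powers, both quantities are algebraic.

For BCE, $\phi_0(-z)=\phi_0(z)+z$. This gives (7) and $g_{\rm e}=1/2$. For the exponential loss, $\phi_0'(z)\phi_0'(-z)=1$, and $\langle1,z,\cosh z,\sinh z\rangle$ is invariant under $d/dz$. For both losses, $\phi_0^*$ is elementary and $\phi_0'$ is transcendental. Theorems 2 and 3 give the entries.

For the last two rows, let $U_\pm(z):=-\phi_0'(\pm z)$. The functions $z,U_+,U_-$ are algebraically independent in both cases:

- For an irrational power, $U_\pm$ are constant multiples of $(1\mp z)^c$. Continuation around $z=\pm1$ multiplies them separately by $e^{2\pi ic}$, which is not a root of unity. This excludes a polynomial relation.
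- For the probit loss, $\mathbb C(z,U_+,U_-)=\mathbb C(z,e^{-z^2/2},\Phi)$. This field has transcendence degree three, because the normal distribution function $\Phi$ is not elementary.

By Theorem 2, both conjugates have arity two.

The curve $x=(z,U_+,U_-)$ is tangent, in the two cases respectively, to

$$\big(1-z^2,\;-c(1+z)U_+,\;c(1-z)U_-\big),\qquad \big(1,\;-zU_+-U_+^2,\;-zU_-+U_-^2\big). \tag{10}$$

Suppose that it is a W-curve. Then $p\,x_j'=\Theta x_j-(\Theta1)x_j$, and each of $\Theta x_j$ and $\Theta1$ is affine in $x$. So the curve is tangent to a nonzero polynomial vector field of degree at most two whose quadratic part is a linear form times $x$. The curve is Zariski dense, so this field is parallel to the corresponding field in (10). The latter has degree two and coprime components, so the two fields differ by a constant factor.

The quadratic parts in (10) are $-z\,(z,cU_+,cU_-)$ with $c\ne1$, and $(0,-zU_+-U_+^2,-zU_-+U_-^2)$. Neither is a multiple of $x$. Hence the curve is not a W-curve, and Theorem 3 gives arity three. ∎
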